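\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\OL}{\Omega_{\mathrm{LEFT}}}
\newcommand{\OM}{\Omega_{\mathrm{MID}}}
\newcommand{\OR}{\Omega_{\mathrm{RIGHT}}}

\title{ReCom Can Take Doubly Exponential Time to Mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReCom is a widely used Markov chain for sampling redistricting plans. It is known to be exponentially slow on some subgraphs of $\Z^2$. We show that it can be \emph{doubly} exponentially slow, even when it is irreducible. On $N$-vertex subgraphs of $\Z^2$ we prove a lower bound of $2^{2^{N^{\Omega(1)}}}$ for three districts, and of $2^{2^{\Omega(N)}}$, which is optimal, for linearly many districts. With at least six districts the bounds hold at every fixed population tolerance in $(0,1/3)$. We also show that exponentially slow mixing requires neither a hole in the region nor exact balance.
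\end{abstract}

\section{Introduction}

A redistricting plan divides the graph of census units of a state into connected districts of nearly equal population. To judge whether an enacted plan is gerrymandered, analysts compare it with an ensemble of random plans, often produced by the Markov chain ReCom \cite{DDS}. The comparison relies on the chain having forgotten its starting plan. We study how long this can take when every vertex has population one.

\begin{definition}[Plans and the spanning tree distribution]
Let $G$ be a connected graph with $N$ vertices. Fix a number of districts $k$ and a tolerance $\eps\ge0$, and put $t=N/k$ and $t^\pm=(1\pm\eps)t$. A vertex set is \emph{balanced} if its size lies in $[t^-,t^+]$. A \emph{plan} is a partition $X=\{X_1,\dots,X_k\}$ of $V(G)$ into connected balanced sets, called \emph{districts}. The \emph{spanning tree distribution} is proportional to $\mu(X)=\prod_iT(X_i)$, where $T(S)$ is the number of spanning trees of $G[S]$.
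\end{definition}

\begin{definition}[ReCom]\label{def:recom}
One step of ReCom does the following.
\begin{enumerate}
\item Choose two adjacent districts and let $U$ be their union. Under the \emph{edge rule}, they are the districts at the ends of a uniformly random cut edge. Under the \emph{pair rule}, they are a uniformly random adjacent pair.
\item Draw uniform spanning trees of $G[U]$ until one has a \emph{balanced edge}, that is, an edge whose removal leaves two balanced components.
\item Remove a uniformly random balanced edge. The two components replace the chosen districts.
\end{enumerate}
\end{definition}

The edge rule is the original one \cite{DDS}, and the pair rule is the other standard choice (see \cite{CDRR}). Charikar, Liu, Liu and Vuong \cite{CLLV} showed that with three exactly balanced districts, ReCom is irreducible but needs $2^{\Omega(N)}$ steps on a ring of width two in $\Z^2$. Their analysis uses $\mu$ to estimate the stationary distribution. In general, however, ReCom is not reversible and its stationary distribution is unknown. Two questions remain.

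\begin{question}\label{q1}
How large can the mixing time of ReCom be on a subgraph of $\Z^2$ on which it is irreducible?
\end{question}
\begin{question}\label{q2}
Does the obstruction of \cite{CLLV} need a hole in the region, or exact balance?
\end{question}

The answer to Question~\ref{q1} is $2^{2^{\Theta(N)}}$. Theorem~\ref{thm:main} gives the lower bound, for both rules and every fixed $\eps\in(0,1/3)$, and Proposition~\ref{prop:upper} gives the upper bound. For three districts Theorem~\ref{thm:main} gives $2^{2^{N^{\Omega(1)}}}$. This holds under the pair rule with exact balance, and under either rule with a small positive tolerance.

One combination has to be left out. With exact balance and the edge rule, the chain of Definition~\ref{def:recom} is reversible and its mixing time is $2^{O(N)}$ whenever it is irreducible (Proposition~\ref{prop:upper}). The chain written in \cite{CLLV} is this one with the added condition that the removed edge differ from the edge chosen in step~1. We do not determine the worst case for that variant.

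The answer to Question~\ref{q2} is no. Theorem~\ref{thm:ladder} gives a $2^{\Omega(N)}$ lower bound on regions without holes, for every $k\ge3$, every $\eps\in[0,1/3)$ and both rules. It also covers the variant of \cite{CLLV}.

For the main theorem, we build a graph whose plans encode a counter with exponentially many positions on each side of zero. A single edge of the construction exploits the bias in the transition probabilities of ReCom to push the counter slightly away from zero. This bias compounds over all positions. The plans at zero then form a bottleneck of doubly exponentially small stationary probability, although every plan has probability at least $2^{-O(N)}$ under the spanning tree distribution.

\paragraph{Related work}
We know of no earlier lower bound for an irreducible ReCom chain that is more than singly exponential. The closest results are the following.
\begin{itemize}
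\item Gold \cite{Gold} gives a $3$-district plan of a square grid, with tolerance below $1/12$, that Reversible ReCom \cite{CDRR} needs $2^{\Omega(\sqrt N)}$ steps to leave. That bound counts failed tree draws, which are free in Definition~\ref{def:recom}. His obstruction is a ladder with heavy attachments, as is ours in Section~\ref{sec:ladder}.
\item Akitaya, Korman, Korten, Souvaine and T\'oth \cite{AKKST} prove that reachability by recombination moves is PSPACE-complete, even for planar graphs with $k=3$. We borrow their use of pendant vertices to simulate weights. Reachability alone gives neither an irreducible chain nor control of its stationary distribution.
\item Tucker-Foltz \cite{TF} constructs plans of square grids from which ReCom cannot move at all. Those chains are reducible.
\end{itemize}
The three-set bottleneck argument is used as in \cite{CLLV}. Boolean constraints were encoded by the connectivity of planar color classes in \cite{GKLS}, and the removal of crossings from circuits is classical \cite{Golds}. Our graphs are built for the purpose, and our results say nothing about the full square grid. There the spanning tree distribution can be sampled in polynomial time for fixed $k$ by other means \cite{CPT}.

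\paragraph{Organization}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:main} proves the doubly exponential lower bound. Section~\ref{sec:ladder} treats regions without holes, and Section~\ref{sec:upper} proves the upper bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\poly(n)$ for a quantity bounded by a polynomial in $n$ that does not depend on $k$.

\subsection{Markov Chains and Mixing Time}

Let $P$ be an irreducible aperiodic chain on a finite set $\Omega$, with stationary distribution $\pi$. Its mixing time $\tmix$ is the least $s$ such that $\|P^s(X,\cdot)-\pi\|_{\mathrm{TV}}\le1/4$ for all $X$. Put $Q(S,S^c)=\sum_{X\in S}\pi(X)P(X,S^c)$. If $0<\pi(S)\le1/2$, then $\tmix\ge\pi(S)/(4Q(S,S^c))$, whether or not $P$ is reversible \cite[Theorem~7.4]{LP}. This has the following immediate consequence.

\begin{lemma}\label{lem:bottleneck}
Suppose $\Omega=\OL\sqcup\OM\sqcup\OR$, all three sets are nonempty, and there is no transition between $\OL$ and $\OR$. Then for some $S\in\{\OL,\OR\}$,
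\[
\tmix\ge\frac{\pi(S)}{4\pi(\OM)}\qquad\text{and}\qquad\tmix\ge\frac1{4\max_{X\in S}P(X,\OM)} .
\]
\end{lemma}

\subsection{Transition Probabilities of ReCom}

ReCom moves from $X$ to $Y$ with positive probability exactly when the two plans differ in at most two districts. In particular it is aperiodic.

Let $U$ be the union of two adjacent districts of $X$. Let $r_U(X)$ be the number of edges between them under the edge rule, and $1$ under the pair rule. Put $r(X)=\sum_Ur_U(X)$. Let $Z(U)$ be the number of spanning trees of $G[U]$ that have a balanced edge. If $Y\ne X$ arises by splitting $U$ into $Y_1$ and $Y_2$, then
\begin{equation}\label{eq:P}
P(X,Y)=\frac{r_U(X)}{r(X)Z(U)}\sum_R\frac1{\#\{\text{balanced edges of }R\}} ,
\end{equation}
where $R$ ranges over the trees made of a spanning tree of $Y_1$, a spanning tree of $Y_2$ and one edge between them. When $\eps=0$, each such $R$ has exactly one balanced edge.

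\section{ReCom is doubly exponentially slow}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider any of the settings
\begin{enumerate}
\item[(a)] $k\ge3$, the pair rule, and $\eps=0$;
\item[(b)] $k\ge3$, either rule, and a small $\eps>0$ chosen together with the graph;
\item[(c)] $k\ge6$, either rule, and any prescribed $\eps\in(0,1/3)$.
\end{enumerate}
For every $n\ge n_0$ there is an induced subgraph $G$ of $\Z^2$ with $N\le kn^C$ vertices on which ReCom is irreducible and
\[
\tmix\ge2^{2^{(k+n)/3}} .
\]
The threshold $n_0$ is absolute in (a) and (b), and depends only on $\eps$ in (c).
\end{theorem}

Fixing $k$ gives $\tmix\ge2^{2^{N^{\Omega(1)}}}$. Fixing $n=n_0$ gives $\tmix\ge2^{2^{\Omega(N)}}$.

The proof has four steps. (1) We write the state of a counter as a word of $m$ letters, with constraints only between consecutive letters. (2) We build a weighted planar graph whose partitions into $m+1$ connected parts of equal weight are these words. Letter $i$ is stored in the boundary between parts $i-1$ and $i$. (3) We turn this graph into an unweighted subgraph of $\Z^2$. (4) We compute the stationary distribution exactly. Irreducibility is checked at the end of the section.

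The last two letters behave like a wheel with $16$ positions. The transition probabilities around one turn of the wheel are biased in one direction. Since the counter records the number of turns, a full turn never closes a cycle in the state space. The chain therefore turns out to be reversible on our graph, with a stationary weight that grows geometrically in the number of turns.

Take $m=k-1$ in (a) and (b), and $m=\lfloor k/2\rfloor-1$ in (c). In all cases $m\ge2$.

\subsection{The Counter}

Let $q_1=q_{m-1}=1$, and $q_i=2$ for $1<i<m-1$. Put $D=\prod_iq_i=2^{\max(m-3,0)}$.

\begin{definition}[States and words]
A \emph{state} is a sign $\sigma\in\{\pm1\}$ together with integers $h_1,\dots,h_m$ such that
\[
0\le h_1<2^n,\qquad 0\le h_{i+1}-q_ih_i\le q_i\quad(1\le i<m).
\]
Its \emph{word} has the letters $s_1=\sigma(h_1+\frac12)$, $s_2=\sigma h_2$, and $s_i=h_i\bmod8$ for $i\ge3$. Its \emph{angle} is $\theta=h_{m-1}+h_m$.
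\end{definition}

A word determines its state, from left to right. A sequence of letters is a word exactly when each letter is a \emph{permitted successor} of the previous one. This means that $|s_2-s_1|=\frac12$, and that $(s_{i+1}-q_i|s_i|)\bmod8\in\{0,\dots,q_i\}$ for $i\ge2$. Note also that $h_{m-1}=\lfloor\theta/2\rfloor$ and $h_m=\lceil\theta/2\rceil$.

\begin{lemma}\label{lem:counter}
\begin{enumerate}
\item[(i)] If two words differ only in letter $i$, they have the same $h_j$ for all $j\ne i$, and their angles differ by at most one. They have the same sign unless $i=1$ and $h_1=h_2=0$.
\item[(ii)] Any two words are connected by single-letter changes through words.
\item[(iii)] If $h_2=0$ then $\theta\le4D$. For each sign there is a state with $h_2=2^n$ and $\theta\ge2^nD$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $i=1$, the other letters determine $h_2,\dots,h_m$, and a change of sign forces $s_2=0$ and $s_1=\pm\frac12$. If $i\ge2$, then $\sigma,h_1,\dots,h_{i-1}$ agree, so the two values of $h_i$ differ by at most $2$. When $i<m$, the two values of $h_{i+1}$ differ by at most $6$ and are congruent modulo $8$. So they are equal, and so are all later values. The claim about $\theta$ follows from $h_m-h_{m-1}\in\{0,1\}$.

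(ii) Put $d_1=h_1$ and $d_{i+1}=h_{i+1}-q_ih_i$. If $h\ne0$, take the largest $i$ with $d_i>0$ and lower $h_i$ by one. This lowers $d_i$ by one and, if $i<m$, raises $d_{i+1}$ from $0$ to $q_i$. So we obtain another state. Repeating, we reach $h=0$. The two words with $h=0$ differ only in $s_1$.

(iii) When $q_i=2$ we have $h_{i+1}+2\le2(h_i+2)$. Hence $Dh_2\le h_m\le D(h_2+2)$. Now use $2h_m-1\le\theta\le2h_m$.
\end{proof}

We encode letters as bit strings. Write $s_1$ in binary. Let $\code(s_2)$ be the $(n+2)$-bit Gray code of $s_2+2^n$, followed by its complement. For $i\ge3$ let $\code(s_i)\in\{0,1\}^8$ be the indicator vector of $s_i$. Let $f_i(s_i)$ be the coordinatewise OR of the codes of the permitted successors of $s_i$. Then
\begin{equation}\label{eq:succ}
s_{i+1}\text{ is a permitted successor of }s_i\iff\code(s_{i+1})\le f_i(s_i)\text{ coordinatewise.}
\end{equation}
For $i=1$ this holds because consecutive Gray codes differ in exactly one bit. For $i\ge2$ it is immediate. Boolean circuits of size $\poly(n)$ recognize the codes and compute the $f_i$.

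\subsection{A Planar Graph that Simulates the Counter}

Consider the triangular lattice whose \emph{sites} are the points $(j,y)\in\Z^2$ with $j+y$ even. It has \emph{diagonal} edges from $(j,y)$ to $(j+1,y\pm1)$, and \emph{vertical} edges from $(j,y)$ to $(j,y+2)$. Some sites will be \emph{used}, and each used site carries a bit $x$. A \emph{clause} is either the condition $x_{\rm right}\le x_{\rm left}$ on a diagonal edge, or the condition $x+x'\le1$ on a vertical edge. Given $J$, \emph{block} $i$ consists of the columns $(i-1)J<j\le iJ$.

\begin{lemma}\label{lem:circuit}
One can choose an odd $J=\poly(n)$, used sites of height $\poly(n)$ in blocks $1,\dots,m$, clauses between them, and an affine form $\Phi_i$ in the bits of each block $i$, with integer coefficients of size $\poly(n)$, so that the following hold.
\begin{enumerate}
\item[(i)] The \emph{solutions}, meaning the assignments that satisfy all clauses and all equations $\Phi_i=0$, are in bijection with the words. The bits of block $i$ determine $s_i$ and are determined by it.
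\item[(ii)] Every used site is an end of a \emph{wire edge}. This is a diagonal edge inside a block whose two ends carry equal bits in every solution.
\item[(iii)] For $i\in\{m-1,m\}$, some wire edge of block $i$ carries the indicator of $h_i\equiv1\pmod8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Phi_i$ will be a sum of \emph{slacks}, which are affine forms that are nonnegative whenever the clauses hold. So $\Phi_i=0$ forces each of its slacks to vanish. We use four gadgets.
\begin{itemize}
\item A diagonal clause with slack $x_{\rm left}-x_{\rm right}$ enforces equality. This is a wire edge.
\item A vertical clause with slack $1-x-x'$ enforces negation.
\item The slack $x$ tests that $x=0$.
\item Take a lattice triangle with $x$ on the left and $a,b$ on the right, and put clauses on all three sides. They imply $a+b\le x$, and the slack $x-a-b$ enforces $x=a+b$.
\end{itemize}
Given bits $x$ and $x'$, the conditions $x=a+b$, $x'=b+c$ and $a+c\le1$ have exactly one solution, and in it $a=x\wedge\neg x'$. These conditions can be drawn without crossings. Split the two inputs into $a,b,b,c$ from top to bottom, join the two middle wires, and bring the outer wires together at a vertical clause with no slack.

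We can therefore duplicate, negate, test or end a wire, and apply any Boolean gate to two adjacent wires. Adjacent wires can also be swapped. Indeed, XOR is computed without crossings by passing from $(x,x')$ to $(x,x\wedge x',x')$ and combining neighbors. Three XORs then take $(x,x')$ to $(x,x\oplus x',x')$ and on to $(x',x)$. Hence any circuit of size $\poly(n)$ becomes a sequence of $\poly(n)$ such operations on a row of $\poly(n)$ wires. The diagonal edges form a square grid, so each operation fits in $\poly(n)$ columns. Different wires are vertex-disjoint trees of wire edges, each with at least one edge.

In block $i$, lay out a circuit that tests that its input is the code of a letter $s_i$. It computes $f_i(s_i)$ if $i<m$, and the bit in (iii) if $i\ge m-1$. Prolong the wires so that all blocks have the same odd width $J$. Join each output bit of block $i$ to the corresponding input bit of block $i+1$ by a diagonal clause with no slack. All bits of a block are determined by its input, and the joining clauses express \eqref{eq:succ}.
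\end{proof}

For $0\le j\le mJ$, \emph{strip} $j$ is the region between columns $j$ and $j+1$. It is a vertical chain of triangles, in which consecutive triangles share a diagonal edge. We keep a common finite range of heights that extends a few rows above and below the used sites. For $0\le r\le J$, give strip $(i-1)J+r$ color $i-1$ if $r$ is even and color $i$ if $r$ is odd. This is consistent because $J$ is odd. Each site of block $i$ has a \emph{left color} and a \emph{right color}, which are $i-1$ and $i$ in some order.

\begin{definition}[The graph $H$]\label{def:H}
The plane graph $H$ has \emph{anchors}, which have fixed colors, and \emph{tokens}. It is built as follows.
\begin{enumerate}
\item Put an anchor in every triangle, with the color of its strip. Join consecutive anchors of a strip unless the diagonal edge between them carries a clause.
\item Join each used site to the anchors of its six triangles. At the midpoint of each vertical clause put an anchor of the left color, joined only to the two sites of that clause.
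\item If strips $j$ and $j+2$ have the same color, link their top anchors when $j\equiv m\pmod2$, and their bottom anchors otherwise.
\item Let $j^*=(m-1)J$. Strips $j^*-1,j^*,j^*+1$ have colors $m-2,m-1,m$, and no link passes above strip $j^*$. Add a token $u$ joined to the top anchors of strips $j^*-1$ and $j^*$, a token $v$ joined to the top anchors of strips $j^*$ and $j^*+1$, and the edge $uv$.
\item Replace each used site by a path of tokens $p_1,\dots,p_8$, and distribute its edges along the path in cyclic order. The tokens $p_1,\dots,p_5$ receive the edges to anchors of the left color, at most one each. The tokens $p_6,p_7,p_8$ receive the three edges to anchors of the right color. Let $V_i$ be the set of tokens of block $i$, with $u\in V_{m-1}$ and $v\in V_m$. Put $\delta=1/(3|V_m|+1)$.
\item Extend all strips downward, moving the bottom links with them. In the new rows add $\lceil4C_0/\delta\rceil$ edges between neighboring anchors of strips $j^*-1$ and $j^*$. Here $C_0$ is an absolute constant fixed in Section~\ref{sec:embed}.
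\item Replace each anchor of degree above three by a path of anchors of the same color, again distributing its edges in cyclic order.
\end{enumerate}
\end{definition}

The graph $H$ has maximum degree three. Let $A_c$ be the set of anchors of color $c$. All the sets $A_c$ and $V_i$ have size $\poly(n)$, and $1/\delta=\poly(n)$.

We consider colorings that give each token of $V_i$ color $i-1$ or $i$. For $p\in V_i$, let $y(p)=1$ if $p$ has color $i$, and $y(p)=0$ otherwise. For a token of a site, let $x(p)=1$ if $p$ has the right color, and $x(p)=0$ otherwise. Thus $x=y$ or $x=1-y$, depending on the column. The bit of a site is the value $x(p_1)$. Block $i$ gets four linear equations in $y$.
\begin{enumerate}
\item[(E1)] The sum of $x(p_8)-x(p_1)$ over the sites of the block is $0$.
\item[(E2)] $\Phi_i=0$.
\item[(E3)] $y(u)+y(u')=1$ if $i=m-1$, and $y(v)+y(v')=1$ if $i=m$. Otherwise this equation is $0=0$.
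\item[(E4)] For each wire edge of the block, write the equation saying that $y$ sums to $8$ over the $16$ tokens at its ends. Add up all these equations and (E3).
\end{enumerate}
Here $u'$ and $v'$ are the tokens $p_1$ at suitable ends of the wire edges in Lemma~\ref{lem:circuit}(iii). In a solution, the two ends of a wire edge have equal bits, hence different colors. So we can choose the ends for which (E3) says
\begin{equation}\label{eq:uv}
u\text{ has color }m-2\iff h_{m-1}\equiv1\!\!\pmod 8,\qquad v\text{ has color }m\iff h_m\equiv1\!\!\pmod8 .
\end{equation}
By Lemma~\ref{lem:circuit}(ii), every token of $V_i$ has a positive coefficient in (E4). Call a coloring \emph{valid} if every color class is connected and all the equations hold.

\begin{lemma}\label{lem:valid}
Valid colorings are in bijection with words. The coloring of $V_i$ determines $s_i$ and is determined by it.
\end{lemma}

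\begin{proof}
In a valid coloring, $x(p_1)\le\dots\le x(p_8)$ at every site. Indeed, suppose $x(p_r)=1$ and $x(p_{r+1})=0$. If $r\le5$, then $p_r$ is cut off from the anchors of its color. If $r>5$, then $p_{r+1}$ is. So (E1) makes every site monochromatic.

For monochromatic sites, we claim that the color classes are connected exactly when the clauses hold. A vertical clause says that its midpoint anchor has a neighbor of its own color. A diagonal clause in strip $j$ says that one of its two sites has the color of strip $j$. If the clause holds, that site connects the anchors on the two sides of the clause. If it fails, it cuts the vertices of this color in the closed strip $j$ into an upper and a lower part. The strip is linked to other strips of its color at one end only, so the class is disconnected. The tokens $u$ and $v$ do not affect this. Each is adjacent to an anchor of its own color, and when they have the same color they attach to the same anchor. This proves the claim.

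By (E2) and Lemma~\ref{lem:circuit}, a valid coloring now gives a word, and (E3) determines the colors of $u$ and $v$. Conversely, the coloring defined in this way by a word satisfies (E1)--(E4) and has connected classes.
\end{proof}

Next we enforce the colors of the anchors, and all the equations, by a single weight function.

\begin{lemma}\label{lem:weights}
There are positive integer weights $w$ on $V(H)$ and an integer $W=\poly(n)$ such that the partitions of $H$ into connected sets of weight $W$ are exactly the partitions into the color classes of a valid coloring.
\end{lemma}

\begin{proof}
We first give each vertex a label in $\Z^{17}$. There is one leader coordinate, an anchor coordinate for each residue modulo $3$, a token coordinate for each residue and each of (E1)--(E4), and one top coordinate. Choose a \emph{leader} $a_c\in A_c$ for each color $c$. Every other anchor of $A_c$ has $1$ in anchor coordinate $c\bmod3$ and in the top coordinate. A token of $V_i$ has its four coefficients in the token coordinates of residue $i\bmod3$, and its (E4) coefficient also in the top coordinate. All other entries of these labels are zero.

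In a valid coloring, the labels of the non-leaders of color $c$ add up to a vector $\lambda_c$. By the equations, $\lambda_c$ does not depend on the coloring. Let $\Lambda=\poly(n)$ exceed the top entry of every $\lambda_c$. Let $\tau$ have leader entry $1$, top entry $\Lambda$, and zeros elsewhere. Give $a_c$ the label $\tau-\lambda_c$. Now every label has top entry at least $1$, and every valid color class has label sum $\tau$.

Read the labels as integers in base $B$, allowing negative digits, with the top coordinate most significant. This defines $w$, and $\tau$ defines $W$. For a large enough $B=\poly(n)$, every weight is at least $B^{16}/2$ and $W\le2\Lambda B^{16}$. So a set $S$ of weight $W$ has at most $4\Lambda$ vertices, and its digit sums are less than $B/2$ in absolute value. Its label sum is therefore $\tau$.

Such a set $S$ has exactly one leader $a_c$, and its other labels add up to $\lambda_c$. The anchor coordinates show that $S$ avoids $A_{c-1}\cup A_{c+1}$. The (E4) coordinate of residue $c+2$ shows that $S$ avoids $V_{c-1}\cup V_{c+2}$. These four sets contain all outside neighbors of $V_c\cup A_c\cup V_{c+1}$, where sets with an index out of range are empty. So if $S$ is connected, it lies in $V_c\cup A_c\cup V_{c+1}$. The remaining coordinates then say that $S\supseteq A_c$ and that $S\cap V_c$ satisfies the equations of block $c$. A partition into such sets is a valid coloring.
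\end{proof}

In particular, the total weight of $H$ is $(m+1)W$, and every vertex has weight less than $W$.

\subsection{The Subgraph of $\Z^2$}\label{sec:embed}

Let $d=k-m-1$, so that $d=0$ in (a) and (b), and $d\in\{m+1,m+2\}$ in (c). Attach a path of $d$ \emph{dummy} vertices to an anchor of degree two in strip $0$, running straight to the left.

The resulting plane graph is assembled from finitely many local patterns. It thus has a polygonal drawing with bounded edge lengths, in which all angles and all distances between disjoint features are bounded below. Its degrees are at most three. After scaling by a constant, we can therefore replace the edges by internally disjoint paths of $\Z^2$. Scale by a further constant and insert zigzags, so that every other edge of $H$ is at least twice as long as $uv$. Let $C_0$ bound all the lengths. This is an absolute constant, independent of the number of rows added in Definition~\ref{def:H}.

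Now scale the drawing by a large integer $\ell$. The vertices become \emph{hubs}. Each edge $f$ becomes a \emph{road}, which is an induced path with $\ell_f\le C_0\ell$ edges. Every hub has an unused direction. In that direction we attach, by a single edge, a connected \emph{blob} adjacent to nothing else. For a hub at the origin with unused direction $(1,0)$, the blob consists of $(1,0)$ and part of the box $[2,\ell/4]\times[-\ell/4,\ell/4]$. It can have any size from $1$ to $\ell^2/20$. Each dummy gets two blobs, one above and one below, whose sizes differ by at most one. This defines $G$, up to the sizes of the blobs.

Cut every road at a middle edge. The component containing a hub is its \emph{cell}. Put
\[
\Delta=4C_0\ell W,\qquad M=\begin{cases}3\Delta&\text{in (a) and (b)},\\ \lceil3\Delta/\eps\rceil&\text{in (c)},\end{cases}\qquad t_0=MW .
\]
Choose the blobs so that the cell of each $p\in V(H)$ has $Mw(p)$ vertices and the cell of each dummy has $t_1$ vertices. Then $t=((m+1)t_0+dt_1)/k$.

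In (a) and (b) put $t_1=t_0$, and in (b) put $\eps=\Delta/t_0$. In (c), let $t_1\ge t_0$ be the largest integer for which $t^-\le t_0-\Delta$. It exists because $\eps t_0\ge\Delta$, and maximality gives $t^->t_0-\Delta-1$. Since $d\ge m+1$, we also have $t_1\le2t-t_0\le t^+-\Delta$. In all settings, therefore,
\begin{equation}\label{eq:window}
M(W-1)+\Delta<t^-,\qquad t^+<2t^-,\qquad\text{and, if }\eps>0,\quad[t_0-\Delta,\,t_1+\Delta]\subseteq[t^-,t^+].
\end{equation}
Every blob has fewer than $t^-$ vertices, since its size is at most $M(W-1)$ or at most $t_1/2$. As $t^-\le t_0=O(\ell W^2)$, the blobs fit for some $\ell=O(W^2)$. The implied constants may depend on $\eps$ in (c). Hence $N\le2kt_0\le kn^C$ for an absolute $C$ and all $n\ge n_0$.

\begin{lemma}\label{lem:plans}
\begin{enumerate}
\item[(i)] In every plan of $G$, each dummy is the only hub of its district, and the other $m+1$ districts induce a valid coloring of $H$. Blobs belong to the district of their hub. A road contains one cut edge if its ends lie in different districts, and none otherwise.
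\item[(ii)] For every valid coloring, assigning each cell to the district of its hub gives a plan, which we call \emph{canonical}. If $\eps>0$, every other placement of the cut edges along the same roads also gives a plan.
\item[(iii)] Let $\eps>0$, and let $R$ be a tree in \eqref{eq:P} whose edge between $Y_1$ and $Y_2$ lies on road $f$. Then $R$ has exactly $\ell_f$ balanced edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A district without a hub would lie inside a blob or a road, and would be too small. This gives the statements about blobs and roads. Two dummies with their blobs have at least $2(t_1-\Delta)\ge2t^->t^+$ vertices, so exactly $m+1$ districts contain no dummy.

If the hubs of such a district have weight $\omega\le W$, its size is within $\Delta$ of $M\omega$, because at most $3W$ roads meet these hubs. By \eqref{eq:window}, each of these districts has weight at least $W$. The total weight is $(m+1)W$, so each has weight exactly $W$, and together they contain all of $V(H)$. Their hub sets are connected in $H$, so Lemma~\ref{lem:weights} applies.

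(ii) The canonical districts are connected and have size $t_0$ or $t_1$. Moving the cut edges changes these sizes by at most $\Delta$. Now use \eqref{eq:window}.

(iii) The whole of road $f$ lies in $R$, and all its edges are balanced by (ii). Removing any other edge cuts off a subset of $Y_1$ or $Y_2$ that misses the hub at the end of $f$. This subset has fewer hubs than that district, so by (i) it cannot be a district.
\end{proof}

Every plan thus has a word. We name the districts without a dummy by their colors.

\subsection{The Stationary Distribution}

Put $\gamma_f=1/\ell_f$ if $\eps>0$, and $\gamma_f=1$ if $\eps=0$. For two adjacent districts of $X$ with union $U$, let $\kappa_U(X)$ be the sum of $\gamma_f$ over the roads between them, and let $g_U(X)=\kappa_U(X)/r_U(X)$. By \eqref{eq:P} and Lemma~\ref{lem:plans},
\[
P(X,Y)=\frac{r_U(X)}{r(X)}\cdot\frac{T(Y_1)T(Y_2)\,\kappa_U(Y)}{Z(U)} .
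\]
The product $\mu(X)T(Y_1)T(Y_2)$ is symmetric in $X$ and $Y$. So $r\mu\Psi$ satisfies detailed balance provided that, for every move,
\begin{equation}\label{eq:psi}
\Psi(Y)/\Psi(X)=g_U(Y)/g_U(X).
\end{equation}

Consider districts $i-1$ and $i$. Apart from $uv$, the set of edges of $H$ between these colors depends only on $s_i$. Let $K\ge1$ be the size of this set, and $\kappa$ the sum of its weights $\gamma_f$. Let $g_i(s_i)$ be $\kappa$ under the pair rule and $\kappa/K$ under the edge rule. Then $g_U=g_i(s_i)$, unless $uv$ also joins the two colors. In that case $g_U=g_i(s_i)F_i(s_i)$, where
\[
F_i=1+\frac{\gamma_{uv}}\kappa\quad\text{(pair rule)},\qquad F_i=\frac{1+\gamma_{uv}/\kappa}{1+1/K}\quad\text{(edge rule)}.
\]
In setting (a) we have $F_i=1+1/K$. If $\eps>0$, then $2/K\le\gamma_{uv}/\kappa\le C_0/K$ by the choice of the road lengths. In every setting, then, $1+\frac1{K+1}\le F_i\le1+\frac{C_0}K$. For $i=m$ we have $K\le3|V_m|$. For $i=m-1$, step~6 of Definition~\ref{def:H} gives $K\ge4C_0/\delta$. Hence
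\begin{equation}\label{eq:F}
1+\delta\le F_m\le1+C_0,\qquad1\le F_{m-1}\le1+\delta/4 .
\end{equation}

By \eqref{eq:uv}, the colors at the ends of $uv$ depend only on the angle:
\[
\begin{array}{c|cccc}
\theta\bmod16&1&2&3&\text{otherwise}\\\hline
\text{color of }u&m-1&m-2&m-2&m-1\\
\text{color of }v&m&m&m-1&m-1
\end{array}
\]
The letters $s_{m-1}$ and $s_m$ are functions of $(\sigma,\theta)$, so we may write $F_i(\sigma,\theta)$. Define $\rho(\sigma,0)=1$ and
\[
\frac{\rho(\sigma,\theta+1)}{\rho(\sigma,\theta)}=
\begin{cases}
F_m(\sigma,\theta+1)&\theta\equiv0\pmod{16},\\
1/F_{m-1}(\sigma,\theta)&\theta\equiv3\pmod{16},\\
1&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:pi}
ReCom on $G$ is reversible with respect to
\[
\pi(X)\ \propto\ r(X)\,\mu(X)\,\rho(\sigma,\theta)\prod_{i=1}^mg_i(s_i).
\]
Moreover, $e^{\delta\theta/64}\le\rho(\sigma,\theta)\le(1+C_0)^\theta$.
\end{lemma}

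\begin{proof}
We check \eqref{eq:psi} for $\Psi=\rho\prod_ig_i$. If a move keeps the word, both sides equal $1$. Tokens of $V_i$ have color $i-1$ or $i$ in every plan. So a move that changes the word merges districts $i-1$ and $i$ for some $i$, and changes only $s_i$. The factor $g_i(s_i)$ is common to $\Psi$ and $g_U$. It remains to compare the change in $\rho$ with the change in the extra factor $F_i$, using Lemma~\ref{lem:counter}(i).

Suppose first that the sign is kept. If $i<m-1$, then $\theta$ is fixed and $g_U$ has no extra factor. If $i=m$, the move is between an even angle $\theta$ and $\theta+1$. The extra factor is present only at angles congruent to $1$, which matches the first case in the definition of $\rho$. If $i=m-1$, the move is between an odd angle $\theta$ and $\theta+1$. The extra factor is present only at angles congruent to $3$, which matches the second case.

Suppose the sign changes, so that $i=1$ and $h_1=h_2=0$. Then $\theta$ is fixed and $g_U$ has no extra factor. Also $\rho$ is unchanged. For $m=2$ we have $\theta=0$. For $m=3$ we have $\theta\le1$, so $\rho$ involves only $s_3$. For $m\ge4$, neither $s_{m-1}$ nor $s_m$ depends on $\sigma$.

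Finally, $\rho(\sigma,\theta)$ has $\lceil\theta/16\rceil$ factors $F_m$ and at most as many factors $1/F_{m-1}$. The bounds follow from \eqref{eq:F} and $(1+\delta)/(1+\delta/4)\ge e^{\delta/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Irreducibility is Lemma~\ref{lem:irr} below. Let $\OL$, $\OM$ and $\OR$ be the sets of plans with $s_2<0$, $s_2=0$ and $s_2>0$. A move that changes $s_2$ keeps $s_1$, and so changes $s_2$ by one. Thus there is no transition between $\OL$ and $\OR$.

A plan is determined by its cut edges, so there are at most $4^N$ plans. Each $g_i$ lies between $t_0^{-O(1)}$ and $t_0^{O(1)}$, and $N\ge mt_0$. So the factor $r\mu\prod_ig_i$ lies between $e^{-O(N)}$ and $e^{O(N)}$. By Lemma~\ref{lem:counter}(iii), all plans of $\OM$ have $\theta\le4D$, while each $S\in\{\OL,\OR\}$ contains a plan with $\theta\ge2^nD$. Lemma~\ref{lem:pi} gives
\[
\frac{\pi(\OM)}{\pi(S)}\le\exp\Bigl(O(N)+O(D)-\frac{\delta\,2^nD}{64}\Bigr).
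\]
We have $N\le kn^C$, $k=O(D)$ and $1/\delta=\poly(n)$. So for $n\ge n_0$ the right side is at most $\exp(-2^{n/2}D)$. Also $D\ge2^{m-3}\ge2^{(k-9)/2}$. By Lemma~\ref{lem:bottleneck},
\[
\tmix\ge\tfrac14\exp\bigl(2^{(k+n-9)/2}\bigr)\ge2^{2^{(k+n)/3}} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:irr}
ReCom is irreducible on $G$.
\end{lemma}

\begin{proof}
If two words differ only in letter $i$, their canonical plans differ only in districts $i-1$ and $i$. By Lemma~\ref{lem:counter}(ii), the canonical plans all communicate. Moves can be reversed, so it suffices to lead every plan to a canonical one.

If $\eps>0$, treat the adjacent pairs of districts one at a time, and move their cut edges to the middles of the roads. Each step gives a plan by Lemma~\ref{lem:plans}(ii).

Now let $\eps=0$, so that there are no dummies. If $\theta\not\equiv2\pmod{16}$, the adjacency graph of the districts is the path $0,1,\dots,m$. Let $e_i$ be the net number of vertices that district $i-1$ would gain from district $i$ if their cut edges moved to the middles. The current and the canonical districts all have size $t_0$. Therefore $e_1=0$ and $e_{i+1}=e_i$ for all $i$. So the same moves preserve exact balance.

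If $\theta\equiv2\pmod{16}$, then $h_m=h_{m-1}$, and raising $h_m$ by one gives a state with $\theta\equiv3$. In its coloring, color $m$ is adjacent only to color $m-1$. Its canonical district $m$ therefore lies inside the union $U$ of the current districts $m-1$ and $m$. The rest of $U$ has size $t_0$. It is connected, because it consists of the hubs of the new color class $m-1$, the roads between them, their blobs, and initial segments of their other roads. So one move brings us to the previous case.
\end{proof}

\section{ReCom is exponentially slow without holes}\label{sec:ladder}

Call an induced subgraph of $\Z^2$ \emph{hole-free} if all its bounded faces are unit squares.

\begin{theorem}\label{thm:ladder}
Fix $k\ge3$ and $\eps\in[0,1/3)$. There are arbitrarily large hole-free subgraphs of $\Z^2$ on which ReCom, with either rule, is irreducible and has $\tmix=2^{\Omega(N)}$. The same bound holds for every irreducible aperiodic chain on plans that changes at most two districts per step and has stationary distribution proportional to $\mu$.
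\end{theorem}

The graph is a ladder with seven pendant paths. Either outer district can occupy its half of the ladder, which gives it many spanning trees. They cannot do so at the same time, and to trade roles both must first withdraw.

\begin{proof}
Take the ladder with vertices $a_j=(j,1)$ and $b_j=(j,0)$ for $|j|\le n$. Let $M=C'n$, where the integer $C'$ is large in terms of $\eps$. Attach vertical pendant paths, pointing away from the ladder, to seven \emph{hubs}:
\[
\begin{array}{c|cccc}
\text{hub}&b_{\pm2}&b_{\pm n}&a_{\pm n}&a_0\\\hline
\text{vertices in its path}&2M&M-n+1&M-n-4&M+4\\
\text{weight}&2&1&1&1
\end{array}
\]
For $1\le i\le k-3$, add a \emph{connector} $(n+2i-1,0)$ and a \emph{dummy} $(n+2i,0)$. Give each dummy two vertical paths of nearly equal length, with $3M-2$ vertices in total. The graph is hole-free, and $t=3M$.

First we list the plans. Every pendant path has fewer than $t^-$ vertices, so it belongs to the district of its hub or dummy. Two dummies cannot share a district. A district with no dummy and with hub weight at most $2$ has size at most $2M+O(n)<t^-$. The total weight is $9$, so the three districts without a dummy each have weight $3$. They cover the ladder, because $b_n$ separates it from the dummies.

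The hubs lie on the outer cycle of the ladder in the order $b_{-2},b_{-n},a_{-n},a_0,a_n,b_n,b_2$, and districts cannot cross. The hub $b_{-2}$ shares its district with exactly one other hub. The hubs between the two must have total weight divisible by $3$, so this partner is $b_{-n}$ or $a_n$. Likewise, the partner of $b_2$ is $b_n$ or $a_{-n}$. The pairs $\{b_{-2},a_n\}$ and $\{b_2,a_{-n}\}$ cross. This leaves three types of plans:
\begin{align*}
\OL&:\ \{b_{-n},a_{-n},a_0\},\ \{b_{-2},a_n\},\ \{b_2,b_n\},\\
\OM&:\ \{b_{-n},b_{-2}\},\ \{a_{-n},a_0,a_n\},\ \{b_2,b_n\},
\end{align*}
and the mirror image $\OR$ of $\OL$. Call the three districts $X_1,X_2,X_3$, in the order listed.

If two districts both span an interval of at least two columns, each occupies one rail throughout that interval. In $\OM$, this forces $X_2$ to contain the top rail, $X_1$ to contain $b_{-n},\dots,b_{-2}$, and $X_3$ to contain $b_2,\dots,b_n$. Of $b_{-1},b_0,b_1$, a prefix goes to $X_1$, a suffix to $X_3$, and the rest to $X_2$. In $\OL$, it forces $X_3$ to meet the ladder in $\{b_2,\dots,b_n\}$, and $X_2$ to meet it in $\{b_{-j},\dots,b_1,a_1,\dots,a_n\}$ for some $2\le j<n$. In all types, each connector goes to one of its two neighbors.

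If $\eps=0$, the sizes force an empty prefix and suffix, $j=2$, and each connector in the district on its right. By the table, these choices give size $3M$ to all districts. So there is exactly one plan of each type, and the middle one differs from each of the others in two districts. If $\eps>0$, all the listed choices are balanced once $C'$ is large. Each choice can be changed by one move, so every plan reaches one of the same three plans. In both cases ReCom is irreducible.

The types $\OL$ and $\OR$ have no hub set in common, so no move joins them. To pass from $\OL$ to $\OM$, ReCom must merge $X_1$ and $X_2$. Their union $U$ does not depend on $j$. For $j=2$, the district $X_1$ contains a ladder with $n-2$ columns. This ladder has at least $3^{n-3}$ spanning trees, since each new column can be attached in three ways. Hence $Z(U)\ge3^{n-3}$. On the other hand, $\OM$ has $O(1)$ plans, each with $\mu=O(1)$ and with $O(n)$ cut edges. So only $O(n)$ spanning trees of $G[U]$ can produce a plan of $\OM$.

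Thus $P(X,\OM)=O(n3^{-n})$ for all $X\in\OL$, and likewise for all $X\in\OR$. Since $N=O(n)$, the second bound of Lemma~\ref{lem:bottleneck} proves the claim for ReCom. For the other chains use the first bound, with $\mu(\OM)=O(1)$ and $\mu(\OL),\mu(\OR)\ge3^{n-3}$.
\end{proof}

The proof also applies when the removed edge must differ from the edge chosen in step~1, as in \cite{CLLV}, with the chain staying put if this is impossible. Indeed, the plan with $j=2$ has at least two edges between $X_1$ and $X_2$, so at least $3^{n-3}$ trees are still accepted.

\section{Upper bounds on the mixing time}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Suppose that ReCom is irreducible on an $N$-vertex subgraph of $\Z^2$.
\begin{enumerate}
\item[(i)] For either rule and any $\eps$, we have $\tmix\le2^{2^{O(N)}}$.
\item[(ii)] For the edge rule and $\eps=0$, the chain is reversible with respect to $r(X)\mu(X)$, and $\tmix\le2^{O(N)}$.
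\end{enumerate}
\end{proposition}

For $k=2$, the stationary distribution in (ii) is recorded in \cite{CDRR}.

\begin{proof}
There are at most $2N$ edges, hence at most $4^N$ plans and at most $4^N$ spanning trees of any union. So every positive transition probability, including each $P(X,X)$, is at least $\eta=(2N^24^N)^{-1}$.

(i) With $s=4^N$, all entries of $P^s$ are at least $\eta^s$. Every $s$ steps therefore shrink the distance to stationarity by a factor $1-\eta^s$, and $\tmix=O(s\eta^{-s})$.

(ii) By \eqref{eq:P},
\[
r(X)\mu(X)P(X,Y)=\mu(X)T(Y_1)T(Y_2)\,r_U(X)\,r_U(Y)/Z(U),
\]
which is symmetric in $X$ and $Y$. Thus $\pi_{\min}\ge2^{-O(N)}$, and the conductance $\Phi=\min_{\pi(S)\le1/2}Q(S,S^c)/\pi(S)$ is at least $\eta\pi_{\min}$. Cheeger's inequality gives $1-\lambda_2\ge\Phi^2/2$, and all eigenvalues are at least $-1+2\eta$. So the absolute spectral gap $\gamma_*$ is at least $2^{-O(N)}$. The claim follows from $\tmix\le\lceil\gamma_*^{-1}\log(4/\pi_{\min})\rceil$ \cite[Chapters 12 and 13]{LP}.
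\end{proof}

Theorem~\ref{thm:main}(c) and part (i) determine the worst case, $2^{2^{\Theta(N)}}$, for both rules and every fixed $\eps\in(0,1/3)$. Theorem~\ref{thm:main}(a) does the same for the pair rule with $\eps=0$. Theorem~\ref{thm:ladder} and part (ii) give $2^{\Theta(N)}$ in the remaining case. For fixed $k$ in the doubly exponential cases, we leave open the gap between $N^{\Omega(1)}$ and $O(N)$ in the top exponent.

\begin{thebibliography}{99}
\bibitem{AKKST} H.~A. Akitaya, M.~Korman, O.~Korten, D.~L. Souvaine and C.~D. T\'oth. Reconfiguration of connected graph partitions via recombination. arXiv:2011.07378.
\bibitem{CDRR} S.~Cannon, M.~Duchin, D.~Randall and P.~Rule. Spanning trees and redistricting: new methods for sampling and validation. arXiv:2210.01401.
\bibitem{CPT} S.~Cannon, W.~Pegden and J.~Tucker-Foltz. Sampling balanced forests of grids in polynomial time. \emph{STOC}, 2024.
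\bibitem{CLLV} M.~Charikar, P.~Liu, T.~Liu and T.-D. Vuong. On the complexity of sampling redistricting plans. arXiv:2206.04883.
\bibitem{DDS} D.~DeFord, M.~Duchin and J.~Solomon. Recombination: a family of Markov chains for redistricting. \emph{Harvard Data Science Review} 3(1), 2021.
\bibitem{Gold} M.~Gold. Adversarial configurations for the ReCom transition function. arXiv:2606.01333.
\bibitem{Golds} L.~M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. \emph{SIGACT News} 9(2), 1977.
\bibitem{GKLS} C.~Gray, F.~Kammer, M.~L\"offler and R.~I. Silveira. Removing local extrema from imprecise terrains. \emph{Computational Geometry} 45, 2012.
\bibitem{LP} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.
\bibitem{TF} J.~Tucker-Foltz. Locked polyomino tilings. arXiv:2307.15996.
\end{thebibliography}
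\end{document}
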